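# Necessary and sufficient conditions on the random matrix in randomized low-rank approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which random matrices with $\mathcal O(k)$ columns give the randomized SVD the spectral-norm accuracy of a Gaussian matrix at target rank $k$. The main result concerns a matrix $\Omega$ whose rows are independent copies of a symmetric random vector of norm at most one. If a block of $\mathcal O(k/\alpha)$ rows has squared smallest singular value at least $\alpha$, then nearly the same lower bound holds for $V^\top\Omega$, for every fixed $V$ with $k$ orthonormal columns. Nothing is assumed about the largest singular value, and the block size is optimal. For arbitrary distributions, we show that Gaussian accuracy is equivalent to such a lower bound after a change of basis. As a consequence, isotropic unit rows are good for every input matrix exactly when a single block of rows is well invertible.

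## 1. Introduction

The randomized SVD approximates a matrix $A$ by projecting it onto the range of a sketch $A\Omega$, where $\Omega\in\mathbb R^{n\times\ell}$ is random. When $\Omega$ is Gaussian and $\ell=2k$, the squared spectral error is at most a constant multiple of
$$\sigma_{k+1}^2(A)+\frac1k\sum_{j>k}\sigma_j^2(A)$$
with high probability [2, Theorem 10.8]. Cheaper distributions are preferred in practice, so one would like to know exactly which of them share this guarantee.

Saibaba and Międlar [1] asked what characterizes a good random matrix and gave sufficient conditions for four classes, all with independent columns. They noted that necessary conditions were not understood. They also left out matrices with independent rows, which include the standard sparse sketches. The obstacle is that the analysis involves $V^\top\Omega$ for a matrix $V$ of singular vectors, and this product mixes the rows. We address both questions.

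**Contributions and outline.**

1. For independent rows, we reduce the smallest singular value of $V^\top\Omega$, for every $V$, to that of one block of rows of $\Omega$ (Theorem 3.3). The loss is a factor $1-\varepsilon$, and the size of the block is optimal for fixed $\varepsilon$ (Proposition 3.4). This is the main result.
2. For arbitrary distributions with $\ell=\mathcal O(k)$, we show that a lower bound on subspaces is necessary and sufficient for Gaussian accuracy (Theorem 3.1).
3. We combine the two into an explicit necessary and sufficient condition for independent isotropic rows (Corollary 3.5).

The results are stated and discussed in Section 3 and proved in Section 4.

**Previous work.** Spectral-norm bounds of Gaussian type were derived from two-sided embedding properties in [1, 5]. Camaño, Epperly, Meyer and Tropp [3] introduced the one-sided *oblivious subspace injection* property and showed that it gives a constant-factor bound in the Frobenius norm. Townsend and Wang [4] examined its limitations.

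For independent rows, the sharpest results concern one distribution, SparseStack, with $\ell=\mathcal O(k)$. With $\mathcal O(\log k)$ nonzeros per row it is an injection [3, 6] and in fact an embedding [7]. Beretta et al. [8] showed that $\mathcal O(\sqrt{\log k})$ nonzeros suffice for injectivity. Huang, Rudelson and Tikhomirov [9] ruled out constant sparsity by showing that blocks of rows are badly invertible. Theorem 3.3 shows that this obstruction is the only one, for every bounded symmetric row distribution. General universality theorems [16] do not give this, since they require the summands to be smaller by logarithmic factors.

Several ideas in the proofs come from earlier work. Splitting multiplication by a random matrix into raising and lowering operators is the method of [7, 10]. Scarcity of short cycles was used to control random signings of graphs in [11]. Damping overloaded directions is analogous to deleting vertices of high degree [12]. Maurey's empirical method [13] is used twice.

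**Random matrices not covered.** Theorem 3.3 requires bounded, symmetric, identically distributed rows, and $k$ must be large compared with $1/(\alpha\varepsilon)$. The converse in Theorem 3.1 loses a factor $\ell/k$, so it is an equivalence only when $\ell=\mathcal O(k)$.

## 2. Background

The letters $c,C,k_0$ denote positive absolute constants unless stated otherwise. We make no attempt to optimize them. We write $|x|$ for the Euclidean norm of a vector and $\preceq$ for the semidefinite order, and we set $\sigma_{\min}^2(M)=\lambda_{\min}(MM^\top)$.

### 2.1. Randomized SVD

We use the notation of [1]. The SVD of $A\in\mathbb R^{m\times n}$ is split at the target rank $k$ as
$$A=U_k\Sigma_kV_k^\top+U_\perp\Sigma_\perp V_\perp^\top .$$
We set $\gamma_k=\sigma_{k+1}/\sigma_k$ and $\widehat\Omega_2=V_\perp^\top\Omega$. With $q\ge0$ subspace iterations the algorithm returns $QQ^\top A$, where $Q$ is an orthonormal basis of the range of $(AA^\top)^qA\Omega$. When $q>0$ we assume $\sigma_k>0$.

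### 2.2. Setup for the analysis

**Definition 2.1.** A random matrix $\Omega\in\mathbb R^{n\times\ell}$ is *$(k,\kappa,\delta)$-good* if, for every $A$ with $n$ columns and for $q=0$, the bound
$$\|A-QQ^\top A\|_2^2\le\kappa\Big(\|\Sigma_\perp\|_2^2+\tfrac1k\|\Sigma_\perp\|_F^2\Big)$$
fails with probability at most $\delta$.

It is *$(k,\alpha,\delta)$-injective* if $\mathbb P\{\sigma_{\min}^2(V^\top\Omega)<\alpha\}\le\delta$ for every fixed $V$ with at most $k$ orthonormal columns.

Injectivity together with $\mathbb E\,\Omega\Omega^\top=I$ is the property introduced in [3].

## 3. Main results

### 3.1. Connection to subspace injections

The algorithm depends only on the range of $\Omega$. A necessary condition must therefore allow a change of basis.

**Theorem 3.1 (Arbitrary distributions).** Let $\Omega\in\mathbb R^{n\times \ell}$ be any random matrix, and let $k\le\min\{\ell,n\}$.

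(a) If $\Omega$ is $(2k,\alpha,\delta)$-injective, then for every $A$ and $q$, with failure probability at most $2\delta$,
$$\|A-QQ^\top A\|_2^2\le\|\Sigma_\perp\|_2^2+\frac{4\gamma_k^{4q}}{\alpha k}\|\Sigma_\perp\widehat\Omega_2\|_F^2 .$$
If also $\mathbb E\,\Omega\Omega^\top\preceq I$ and $\alpha,\eta\in(0,1]$, then $\Omega$ is $(k,4/(\alpha\eta),2\delta+\eta)$-good.

(b) If $\Omega$ is $(k,\kappa,\delta)$-good with $\kappa\ge1$, then there is a function $\Omega'\in\mathbb R^{n\times\ell}$ of $\Omega$, with the same range, that satisfies $\mathbb E\,\Omega'\Omega'^\top\preceq I$ and is $\big(k,\frac{k}{240\kappa\ell},2\delta\big)$-injective.

*Proof.* See Section 4.1.

Part (a) needs no bound on $\|\Sigma_\perp\widehat\Omega_2\|_2$. For example, independent isotropic columns satisfying a small-ball condition are injective, after scaling, with $\ell=\mathcal O(k)$ [15]. They are therefore good with $\mathcal O(k)$ samples, and no further moment assumption is needed.

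### 3.2. Independent bounded rows

**Definition 3.2.** In this model, $\Omega\in\mathbb R^{n\times\ell}$ has the following properties.

1. Independence: its rows are independent copies of a random vector $r\in\mathbb R^\ell$.
2. Symmetry: $r$ and $-r$ have the same distribution.
3. Boundedness: $|r|\le1$ almost surely.

We write $\Omega_{[N]}$ for a matrix with $N$ such rows.

**Theorem 3.3 (Independent rows).** Let $\Omega$ satisfy Definition 3.2. Let $k\ge k_0$, and let $\alpha,\varepsilon\in(0,1]$ satisfy $\alpha\varepsilon^3\ge\exp(-(\log k)^{1/3})$. Suppose that
$$\mathbb P\{\sigma_{\min}^2(\Omega_{[N]})<\alpha\}\le\delta\qquad\text{for some }N\ge\frac{Ck}{\alpha\varepsilon^4}.$$
Then for every $n\ge k$ and every $V\in\mathbb R^{n\times k}$ with orthonormal columns,
$$\mathbb P\{\sigma_{\min}^2(V^\top\Omega)<(1-\varepsilon)\alpha\}\le12\delta+k^{-3}.$$

*Proof.* See Section 4.4.

If $V$ consists of coordinate vectors, then $V^\top\Omega$ is a copy of $\Omega_{[k]}$. The worst $k$-dimensional subspace is thus bracketed by coordinate subspaces of dimensions $k$ and $N$. The entries within a row may be arbitrarily dependent, and neither $n$ nor $\ell$ enters the bound.

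The factor $1/\alpha$ in the block size cannot be removed.

**Proposition 3.4.** Fix $\alpha\in(0,1/4]$ and an integer $M\ge1$. Let $k\to\infty$ through multiples of $8$, and put $N=Mk$. There are distributions as in Definition 3.2, and matrices $V$ with $k$ orthonormal columns, such that with probability tending to one
$$\sigma_{\min}^2(\Omega_{[N]})\ge\alpha\qquad\text{and}\qquad\sigma_{\min}^2(V^\top\Omega)\le C\alpha^2N/k .$$

Combining the two theorems gives the criterion for independent rows.

**Corollary 3.5.** For each $\ell$, let the rows of $\Omega$ be independent copies of a symmetric random unit vector $r\in\mathbb R^\ell$ with $\mathbb E\,rr^\top=I/\ell$. The following are equivalent. In each statement, $c>0$ and a sequence $\delta_\ell\to0$ are asserted to exist, and they may depend on the family of distributions.

1. $\mathbb P\{\sigma_{\min}^2(\Omega_{[\lfloor c\ell\rfloor]})<c\}\le\delta_\ell$.
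2. For all $n\ge\ell$, $\Omega$ is $(\lfloor c\ell\rfloor,c,\delta_\ell)$-injective.
3. For all $n\ge\ell$, $\Omega$ is $(\lfloor c\ell\rfloor,1/c,\delta_\ell)$-good.

Proposition 3.4 and Corollary 3.5 are proved in Section 4.5.

**Sparse rows.** A SparseStack row consists of $\zeta$ independent blocks of length $\ell/\zeta$. Each block has one entry $\pm\zeta^{-1/2}$ in a uniformly random position. In Section 4.5 we check that $\sigma_{\min}^2(\Omega_{[N]})\ge1/2$ with high probability when $\ell\ge CN$ and $\zeta=\lceil C\sqrt{\log N}\rceil$.

Theorem 3.3 then recovers the sparsity of [8], and Theorem 3.1 adds the Gaussian spectral-norm guarantee. A two-sided argument could not reach this regime. For $\ell=\mathcal O(N)$ the fullest column has at least $c\log N/\log\log N$ nonzeros with high probability, so $\|\Omega_{[N]}\|_2\to\infty$.

## 4. Proofs

### 4.1. Arbitrary distributions

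*Proof of Theorem 3.1(a).* If the error is nonzero, choose a unit vector $y\perp\operatorname{range}(Q)$ with $|A^\top y|=\|A-QQ^\top A\|_2$. Put $A_\perp=U_\perp\Sigma_\perp V_\perp^\top$ and
$$x_1=V_k\Sigma_k^{2q+1}U_k^\top y,\qquad B=A_\perp^\top(A_\perp A_\perp^\top)^q,\qquad Z=\Omega^\top B .$$
The choice of $y$ gives $\Omega^\top(x_1+By)=0$.

Let $G\in\mathbb R^{m\times k}$ be standard Gaussian and independent of $\Omega$, and set $x=x_1+BGG^\top y/k$. This vector lies in $\operatorname{range}[V_k\ \ BG]$, a subspace of dimension at most $2k$ that is independent of $\Omega$. Since $x_1\perp\operatorname{range}(B)$, we have $|x|\ge|x_1|$. Moreover,
$$\mathbb E_G|\Omega^\top x|^2=\mathbb E_G|Z(GG^\top/k-I)y|^2=\frac{\|Z\|_F^2+|Zy|^2}{k}\le\frac{2\|Z\|_F^2}{k}.$$

On the event $\alpha|x_1|^2>4\|Z\|_F^2/k$, injectivity on this subspace therefore fails with conditional probability at least $1/2$. So this event has probability at most $2\delta$. The first claim follows from
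$$|A^\top y|^2\le\sigma_{k+1}^2+\sigma_k^{-4q}|x_1|^2,\qquad\|Z\|_F\le\sigma_{k+1}^{2q}\|\Sigma_\perp\widehat\Omega_2\|_F .$$
The second follows from Markov's inequality. ∎

*Proof of Theorem 3.1(b).* Let $\mathcal B$ be the set of positive definite $B\preceq I/k$ with $\operatorname{tr}B\le1$. For $B\in\mathcal B$ put $M_B=\Omega(\Omega^\top B\Omega)^\dagger\Omega^\top$. Then $\Pi_B=B^{1/2}M_BB^{1/2}$ is an orthogonal projector of rank at most $\ell$, and
$$z^\top M_Bz=\min\{|B^{-1/2}(x-z)|^2:\ \Omega^\top x=0\}.$$

**Step 1. Each $M_B$ is bounded below on subspaces.** Fix $V$ with at most $k$ orthonormal columns. Put $\rho=2\kappa/k$ and $A=(B+4\rho VV^\top)^{1/2}$. By Weyl's inequalities, $\|\Sigma_\perp\|_2^2\le1/k$ and $\|\Sigma_\perp\|_F^2\le1$. Hence the squared error is at most $\rho$ with probability at least $1-\delta$.

If $\Omega^\top x=0$, then $A^{-1}x\perp\operatorname{range}(A\Omega)$. On the event above, every $z\in\operatorname{range}(V)$ therefore satisfies
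$$|x|^2\le\rho\,x^\top(B+4\rho VV^\top)^{-1}x\le\rho|B^{-1/2}(x-z)|^2+|z|^2/4 .$$
Also $|z|\le|x|+k^{-1/2}|B^{-1/2}(x-z)|$. Combining these and minimizing over $x$ gives $V^\top M_BV\succeq\frac{k}{24\kappa}I$.

**Step 2. Normalization.** We claim that some finite convex combination $M=\sum_ia_iM_{B_i}$ satisfies $\mathbb EM\preceq5\ell I$. Otherwise the separation theorem gives $F\succeq0$ with $\operatorname{tr}F=1$ and $\mathbb E\operatorname{tr}(FM_B)\ge5\ell$ for all $B\in\mathcal B$.

Put $F'=(F+I/n)/2$ and $B=(F'^{-1}+kI)^{-1}\in\mathcal B$. Then
$$\operatorname{tr}(FM_B)\le2\operatorname{tr}(F'M_B)=2\operatorname{tr}\big((I+kF')\Pi_B\big)\le2(\ell+k)\le4\ell,$$
a contradiction.

**Step 3. Combining the steps.** Take $\Omega'=\Omega\big(\sum_ia_i(\Omega^\top B_i\Omega)^\dagger/(5\ell)\big)^{1/2}$. It has the same range as $\Omega$, and $\Omega'\Omega'^\top=M/(5\ell)$. By Markov's inequality, with probability at least $1-2\delta$ the indices $i$ for which Step 1 succeeds carry at least half the weight. Then $V^\top MV\succeq\frac k{48\kappa}I$. ∎

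### 4.2. Auxiliary results

The first lemma is a version of the matrix Chernoff bound for permutations.

**Lemma 4.1.** Let $0\preceq A_{ij}\preceq bI$ for $i,j\le m$, let $\pi$ be a uniform permutation, and put $Y=\sum_iA_{i\pi(i)}$. For $t\ge1$,
$$\mathbb P\{\|Y\|_2\ge4\|\mathbb EY\|_2+2bt\}\le4b^{-1}e^{-t}\operatorname{tr}\mathbb EY .$$

*Proof.* Let $\tau(1),\dots,\tau(m)$ be independent and uniform, and put $Y'=\sum_iA_{i\tau(i)}$. For each value of $\tau$, keep one of its preimages at random. Extend the resulting partial matching at random to a permutation $\pi$. By symmetry $\pi$ is uniform, and given $\pi$ each index is kept with probability $1-(1-1/m)^m\ge1/2$. Thus $\mathbb E[Y'\mid\pi]\succeq Y/2$.

The function $\Phi(Y)=\operatorname{tr}(e^{Y/b}-I)$ is convex and increasing. Jensen's inequality and the standard bound $\mathbb E\operatorname{tr}e^{Y'/b}\le\operatorname{tr}e^{(e-1)\mathbb EY'/b}$ [14, Chapter 5] give
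$$\mathbb E\Phi(Y/2)\le\mathbb E\Phi(Y')\le2b^{-1}e^{2\|\mathbb EY\|_2/b}\operatorname{tr}\mathbb EY .$$
On the event in question, $\Phi(Y/2)\ge\frac12e^{2\|\mathbb EY\|_2/b+t}$. Apply Markov's inequality. ∎

In Lemma 4.2 and Proposition 4.3 we assume that $k\ge k_0$, that $\theta\in(0,1]$, and that $p$ is an even integer with
$$\theta p\ge\log^2k,\qquad\log p\le(\log k)^{2/5}. \tag{4.1}$$
Let $\xi_j$ be independent random signs. A vector-valued function of the signs has an expansion $f=\sum_Tf_T\prod_{j\in T}\xi_j$. We write $\|f\|^2=\mathbb E|f|^2=\sum_T|f_T|^2$. The degree of $f$ is the largest $|T|$ with $f_T\ne0$.

**Lemma 4.2.** Let $X=\sum_j\xi_jZ_j$, where the $Z_j$ are fixed matrices with $k$ columns. Let $0\preceq D\preceq I$ be fixed and let $\rho^2\ge\theta$. Suppose that
$$\big|\,\|Xf\|-\|D^{1/2}f\|\,\big|\le\rho\|f\|\quad\text{for all $f$ of degree at most }p. \tag{4.2}$$
Then for each $\varepsilon\in(0,1]$, with failure probability at most $k^{-5}$,
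$$\pm(X^\top X-D)\preceq\varepsilon D+(3\rho^2/\varepsilon)I.$$

*Proof.* Fix a sign. Put $Z=\pm(X^\top X-D)-\varepsilon D-(2\rho^2/\varepsilon)I$ and $b=2\varepsilon+4\rho^2/\varepsilon$. By (4.2),
$$-b\|f\|^2\le\mathbb E\langle f,Zf\rangle\le0$$
for $f$ of degree at most $p$. So multiplication by $Z+bI$, compressed to these functions, has norm at most $b$.

Each multiplication raises the degree by at most two. Applying it $p/2$ times to the constant basis vectors gives $\mathbb E\operatorname{tr}(Z+bI)^p\le kb^p$. Since $\rho^2/(\varepsilon b)\ge\theta/6$,
$$\mathbb P\{\lambda_{\max}(Z)>\rho^2/\varepsilon\}\le k(1+\theta/6)^{-p}\le k^{-5}/2 .\qquad∎$$

### 4.3. Signed sums of permuted rank-one matrices

**Proposition 4.3.** Assume (4.1). Let finitely many vectors $v_j\in\mathbb R^k$ satisfy $\sum_jv_jv_j^\top\preceq I$, and put $w_j=|v_j|^2$. Partition the indices into classes $\mathcal C_0,\mathcal C_1,\dots$, where $\mathcal C_0$ may be empty. Let $s_j>0$ be constant on each class, and let $u_j$ be fixed vectors. Assume the following.

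1. On $\mathcal C_0$, $w_j\le p^{-4}$ and $s_j=k/|\mathcal C_0|$.
2. Every other class has at least $k$ elements. On it $s_j\ge p^{-4}$, and for each $j$ either $v_j=0$ or $p^{-4}\le w_j\le s_j$.
3. $|u_j|\le1$ for all $j$, and $\sum_js_ju_ju_j^\top\preceq\theta I$.

Let $\pi$ permute each class uniformly and independently, and put
$$X=\sum_j\xi_ju_{\pi(j)}v_j^\top,\qquad D=\sum_j|u_{\pi(j)}|^2v_jv_j^\top .$$
Then for each $\varepsilon\in(0,1]$, with failure probability at most $k^{-4}$,
$$\pm(X^\top X-D)\preceq\varepsilon D+(C\theta/\varepsilon)I .$$

*Proof.* From now on write $u_j$ for $u_{\pi(j)}$. Let $\mathcal I=\{j\notin\mathcal C_0:v_j\ne0\}$, and split $X=X_1+X_0$ and $D=D_1+D_0$ according to $\mathcal I$ and $\mathcal C_0$. With $\hat v_j=v_j/|v_j|$, the assumptions give
$$|\mathcal I|\le kp^4,\qquad\sum_{\mathcal I}\hat v_j\hat v_j^\top\preceq p^4I,\qquad\sum_{\mathcal I}u_ju_j^\top\preceq p^4I,\qquad\sum_{\mathcal I}w_ju_ju_j^\top\preceq\theta I. \tag{4.3}$$
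We verify (4.2) for $X_1$ and $X_0$ separately. In both cases we use the identity
$$(Xf)_S=\sum_ju_j\langle v_j,f_{S\triangle\{j\}}\rangle . \tag{4.4}$$

**Step 1. There are few short cycles.** Define two graphs on $\mathcal I$. Distinct indices $i,j$ are *$u$-adjacent* if $|\langle u_i,u_j\rangle|>p^{-9}$, and *$v$-adjacent* if $|\langle\hat v_i,\hat v_j\rangle|>p^{-30}$. By (4.3) the degrees are at most $p^{22}$ and $p^{64}$. Only the first graph is random. Let $\mathcal G$ be the multigraph containing both edge sets.

For a set $U$ that is connected in $\mathcal G$, let $c_u(U)$ and $c_v(U)$ count the components of the two induced graphs. Let $\mathcal K(U)$ be the bipartite multigraph whose vertices are these components. Its edges are the indices $j\in U$, each joining the two components that contain it. This graph is connected, and its cycle rank is
$$\chi(U)=|U|-c_u(U)-c_v(U)+1 .$$

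Put $t_0=\lfloor\log_2p\rfloor$ and $L=4t_0+2$. We claim that, with failure probability at most $k^{-5}$,
$$\chi(B)\le6\quad\text{for every ball $B$ of radius $L$ in }\mathcal G. \tag{4.5}$$

A dimension count shows that $\chi(U)$ is the dimension of the cycle space of $\mathcal G[U]$ modulo the cycle spaces of the two induced graphs. Suppose $\chi(B)\ge7$. Then seven fundamental cycles of a breadth-first tree of $B$ are independent in this quotient. Let $U$ be the union of the tree paths from the center to the endpoints of their seven non-tree edges. The same cycles are independent in the quotient for $U$. Thus $\chi(U)\ge7$ and $|U|\le14L+1$.

Write $m=|U|$ and $h=c_v(U)$. There are at most $(kp^4)^h(mp^{64})^m$ sets with these parameters. Since $m-c_u(U)\ge h+6$, the $u$-graph on $U$ contains a forest with $h+6$ edges. There are at most $(m+1)^m$ candidate forests.

To bound the probability of one forest, reveal $\pi$ on $U$ with parents before children. A class other than $\mathcal C_0$ has at least $k$ vectors. At most $p^{22}$ of them have inner product exceeding $p^{-9}$ in modulus with a given parent. So each edge is present with conditional probability at most $2p^{22}/k$. Hence (4.5) fails with probability at most
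$$\sum_{h\le m\le14L+1}(kp^4)^h(mp^{64})^m(m+1)^m(2p^{22}/k)^{h+6}\le p^{C\log p}k^{-6}\le k^{-5},$$
by (4.1). Fix a permutation for which (4.5) holds.

**Step 2. Sorting the terms of (4.4).** A *move* is a pair $(T,j)$ with $T\subseteq\mathcal I$, $|T|\le p$ and $j\in\mathcal I$. Its *source* is $T$, its *target* is $T\triangle\{j\}$, and its *label* is $j$. Two moves are *$u$-linked* if they have the same target and $u$-adjacent labels. They are *$v$-linked* if they have the same source and $v$-adjacent labels.

We will divide the moves into types U and V so that:

- (U) Each target has at most $p^8$ moves of type U, and no two of them are $u$-linked.
- (V) For each source, the labels of its moves of type V satisfy $\sum\hat v_j\hat v_j^\top\preceq31I$.

Call $i$ and $j$ *close* if $|\langle\hat v_i,\hat v_j\rangle|>1/p$. Each index is close to at most $p^6$ indices, including itself. We remove the moves in three passes.

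*First pass.* Assign type V to each move $(T,j)$ for which $j\in T$ and $j$ is close to at most one other element of $T$, and remove it. For a fixed source, the Gram matrix of these $\hat v_j$ has absolute row sums at most $3$.

A remaining move with target $S$ has a label that either belongs to $S$ or is close to two elements of $S$. So at most $(p+1)p^6\le p^8$ moves remain for each target.

*Second pass.* Assign type U to all remaining moves with no $u$-link to a remaining move, and remove them.

Suppose $(T,j)$ survives and $j\notin T$. Then $j$ is $u$-adjacent to some $j'$ that belongs to $T$ or is close to two elements of $T\cup\{j\}$. In either case $j'$ is close to an element of $T$. So at most $p+p\cdot p^6\cdot p^{22}\le p^{30}$ moves remain for each source.

*Third pass.* As long as possible, remove one move of either of the following kinds. A move with no $u$-link to a remaining move receives type U. Otherwise, a move with fewer than $14$ $v$-links to remaining moves receives type V.

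Property (U) holds by construction. For a fixed source, color the type V moves of the third pass greedily, in reverse order of removal. This uses at most $14$ colors, with no $v$-link inside a color. Each color has a Gram matrix of norm at most $1+p^{30}p^{-30}=2$. This proves (V), since $3+14\cdot2=31$.

**Step 3. No move is left over.** Suppose some moves remain. Each then has at least one $u$-link and at least $14$ $v$-links to remaining moves. Choose a remaining move $(T_0,j_0)$ with $|T_0|$ maximal, and let $B$ be the ball of radius $L$ about $j_0$. By (4.5), deleting at most six *exceptional* edges turns $\mathcal K(B)$ into a tree. Root it at the $v$-component of $j_0$.

A *double step* from a remaining move $(T,j)$ goes first to a $v$-linked remaining move $(T,j')$. It then goes to a remaining move that is $u$-linked to $(T,j')$. The latter has the form $(T\triangle\{j',j''\},j'')$. For each $j'$ fix one such $j''$. During the first $2t_0+1$ double steps all labels lie in $B$.

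At least eight choices of $j'$ are not exceptional. They are tree edges at a common $v$-component, so their $u$-components are distinct, and hence so are the corresponding $j''$. Therefore at least two choices have neither $j'$ nor $j''$ exceptional.

Using only such choices, the successive labels form a non-backtracking walk from the root of the tree. They are thus all distinct, and different choices at a given stage enter disjoint branches. Always enter the available branch with the fewest edges belonging to $T_0$, counting the edge $j'$ as part of its branch.

The branch entered at the $t$th double step then has at most $p/2^t$ edges in $T_0$. So no label used after double step $t_0$ belongs to $T_0$. After $2t_0+1$ double steps the source has size at least
$$|T_0|-2t_0+2(t_0+1)>|T_0| .$$
This contradicts maximality.

**Step 4. The estimate for $X_1$.** Let $f$ have degree at most $p$. By (4.4), $X_1f=g_U+g_V$, where the two parts collect the moves of the two types. Moves with a common target have distinct labels. So (4.3) and (V) give
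$$\|g_V\|^2\le\theta\sum_{\text{type V}}\langle\hat v_j,f_T\rangle^2\le31\theta\|f\|^2 .$$
By (U),
$$\Big|\,\|g_U\|^2-\sum_{\text{type U}}|u_j|^2\langle v_j,f_T\rangle^2\Big|\le p^8p^{-9}\sum_{T,j}\langle v_j,f_T\rangle^2\le\theta\|f\|^2 .$$
The sum of $|u_j|^2\langle v_j,f_T\rangle^2$ over all moves is $\|D_1^{1/2}f\|^2$. Since $|u_j|^2w_j\le\theta$, the moves of type V contribute at most $31\theta\|f\|^2$ to it. Hence (4.2) holds for $X_1$ and $D_1$ with $\rho^2=C\theta$.

**Step 5. The estimate for $X_0$.** Condition on the permutations and signs outside $\mathcal C_0$. Let $P$ be the orthogonal projector onto $\operatorname{range}(X_1)$, which has rank at most $k$. All sums in this step run over $\mathcal C_0$.

The average of $u_ju_j^\top$ over $\mathcal C_0$ is at most $(\theta/k)I$. Therefore the three matrices
$$\sum w_ju_ju_j^\top,\qquad\sum|Pu_j|^2v_jv_j^\top,\qquad\sum u_ju_j^\top\otimes v_jv_j^\top$$
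have expectations of norm at most $\theta$, $\theta$ and $\theta/k$. Their traces are at most $k$, and their summands have norm at most $p^{-4}$. Apply Lemma 4.1 with $t=p$. With failure probability at most $3k^{-5}$, the first two have norm at most $6\theta$ and the third has norm $\nu\le6\theta/p$.

Write $X_0f=\mathsf Rf+\mathsf Lf$, where $\mathsf R$ collects the terms of (4.4) with $j\in S$ and $\mathsf L$ the others. Put
$$\Psi_T=\sum_{i\notin T}u_i\otimes v_i\otimes f_{T\cup\{i\}},$$
and let $\Psi_T'$ be obtained by exchanging the last two tensor factors. Expanding the square gives
$$\|\mathsf Rf\|^2=\|D_0^{1/2}f\|^2-2\sum_T\sum_{j\in T}|u_j|^2\langle v_j,f_T\rangle^2+\sum_T\langle\Psi_T,\Psi_T'\rangle .$$
We have $|u_j|^2w_j\le\nu$ and $|\Psi_T|^2\le\nu\sum_{i\notin T}|f_{T\cup\{i\}}|^2$. So for $f$ of degree at most $p$,
$$\big|\,\|\mathsf Rf\|^2-\|D_0^{1/2}f\|^2\big|\le3p\nu\|f\|^2\le18\theta\|f\|^2 .$$

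The adjoint of $\mathsf L$ is the operator $\mathsf R$ for $X_0^\top$. The same computation, with $u_j$ and $v_j$ exchanged, therefore gives $\|\mathsf Lf\|^2\le24\theta\|f\|^2$. Hence (4.2) holds for $X_0$ and $D_0$ with $\rho^2=C\theta$. The argument also applies with $Pu_j$ in place of $u_j$, and then the matrix $D$ has norm at most $6\theta$.

**Step 6. Combining the steps.** Apply Lemma 4.2 to $X_1$ and $X_0$ with accuracy $\varepsilon$, and to $PX_0$ with accuracy $1$. The last application gives $\|PX_0\|_2^2\le C\theta$. For a unit vector $x$, the cross term then satisfies
$$2|\langle X_1x,X_0x\rangle|\le\varepsilon|X_1x|^2+|PX_0x|^2/\varepsilon\le2\varepsilon\,x^\top D_1x+C\theta/\varepsilon .$$
Adding the estimates and replacing $\varepsilon$ by $\varepsilon/3$ proves the claim. The total failure probability is at most $7k^{-5}$. ∎

### 4.4. Independent bounded rows

*Proof of Theorem 3.3.* We damp the overloaded directions so that Proposition 4.3 applies, and we show that this costs the rows almost nothing. It suffices to prove the bound $(1-3\varepsilon)\alpha$ for $\varepsilon\le1/3$.

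Set $\theta=c_0\alpha\varepsilon^3$, where $c_0$ is a small absolute constant, and $\lambda=\theta\varepsilon/4$. Let $p$ be the smallest even integer with $\theta p\ge\log^2k$. Then (4.1) holds and $p^{-4}\le\lambda/8$. Deleting rows cannot decrease $\sigma_{\min}$, so we may assume that $N$ is even and $N\ge32k/\lambda$.

Let $r_j$ and $v_j$ be the rows of $\Omega$ and $V$, and put $w_j=|v_j|^2$, so that $\sum w_j=k$.

**Step 1. Classes and damping.** Let $H=\{j:w_j>\lambda/8\}$, so $|H|\le8k/\lambda$. Below, a dummy index has $v_j=0$ and carries a fresh independent row $r_j$.

For $p^{-4}<w_j\le\lambda/8$, let $s_j$ be the power of two with $w_j\le s_j<2w_j$. Group these indices by the value of $s_j$, and add $k$ dummy indices to each resulting class. Put the indices with $w_j\le p^{-4}$ into $\mathcal C_0$, add dummies until $|\mathcal C_0|\ge4k/\lambda$, and set $s_j=k/|\mathcal C_0|$ there.

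Assumptions 1 and 2 of Proposition 4.3 hold for the indices outside $H$. In addition, $s_j\le\lambda/4$ and $\sum_{j\notin H}s_j\le4k$. Define the contraction
$$W=\Big(I+\theta^{-1}\sum_{j\notin H}s_jr_jr_j^\top\Big)^{-1/2}.$$
It satisfies $\sum_{j\notin H}s_j(Wr_j)(Wr_j)^\top\preceq\theta I$, and for every $y$,
$$|Wy|^2=\min_z\Big\{\Big|y-\sum_{j\notin H}z_j\sqrt{s_j}\,r_j\Big|^2+\theta|z|^2\Big\}. \tag{4.6}$$

**Step 2. Comparison with a random span.** Let $J$ contain each $j\notin H$ independently with probability $s_j/\lambda\le1/4$, independently of the rows. Put $F_J=\operatorname{span}\{r_j:j\in J\}$.

Fix the rows, a vector $y$, and the minimizer $z$ in (4.6). The vector $\sum_{j\in J}(\lambda/s_j)z_j\sqrt{s_j}\,r_j$ lies in $F_J$. It is an unbiased estimate of the sum in (4.6), with mean squared error at most $\lambda|z|^2$. With probability at least $3/4$ its error is at most $2\sqrt\lambda|z|$. By the triangle and Cauchy–Schwarz inequalities,
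$$\mathbb P_J\{\operatorname{dist}^2(y,F_J)\le(1+\varepsilon)|Wy|^2\}\ge3/4 . \tag{4.7}$$

Call a set of rows *stable* if its Gram matrix is at least $\alpha I$. Call $j\notin H$ *regular* if, given the rows,
$$\mathbb P_J\{j\notin J\text{ and }J\cup H\cup\{j\}\text{ is stable}\}>1/4 .$$
Let $R_H$ have columns $r_i$, $i\in H$, and put $\beta=\alpha/(1+\varepsilon)$. For regular $j$, the last event intersects the event in (4.7) for $y=R_Ha+r_j$. Hence
$$|W(R_Ha+r_j)|^2\ge\beta(|a|^2+1)\qquad\text{for all }a. \tag{4.8}$$

**Step 3. The irregular indices have small total weight.** By Chernoff's bound, $|J\cup H|\le16k/\lambda\le N/2$ except with probability $e^{-k}$. Fix such a set $J$.

Given the rows in $J\cup H$, let $\varphi$ be the probability that they are unstable together with one fresh row. Adjoining $N/2$ fresh rows gives at most $N$ rows. The hypothesis therefore yields $\mathbb E[1-(1-\varphi)^{N/2}]\le\delta$, and so $\mathbb E\min\{1,N\varphi/2\}\le2\delta$. Put
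$$b_J=\sum_{j\notin J\cup H}w_j\mathbf 1\{J\cup H\cup\{j\}\text{ is unstable}\}.$$
Its conditional mean is at most $k\varphi$. By the conditional Markov inequality, $\mathbb P\{b_J>2k/N\}\le2\delta$.

Call $J$ *typical* if $J\cup H$ is stable and $b_J\le2k/N$. Over both $J$ and the rows, this fails with probability at most $3\delta+e^{-k}$. So, with failure probability at most $12\delta+4e^{-k}$, the rows are such that $\mathbb P_J\{J\text{ is typical}\}\ge3/4$. We work on this event.

Applying (4.7) to $y=R_Ha$ gives
$$|WR_Ha|^2\ge\beta|a|^2\qquad\text{for all }a. \tag{4.9}$$
Now let $j$ be irregular. The event that $J$ is typical, $j\notin J$, and $J\cup H\cup\{j\}$ is unstable has $J$-probability at least $\frac34-\frac14-\frac14$. Summing over these $j$,
$$\sum_{j\text{ irregular}}w_j\le4\,\mathbb E_J\big[b_J\mathbf 1\{J\text{ is typical}\}\big]\le8k/N\le\lambda . \tag{4.10}$$

**Step 4. Eliminating the rows in $H$.** Put $M=WR_H$ and $\beta'=(1-\varepsilon)\beta$. Let $P$ be the orthogonal projector onto $\operatorname{range}(M)$ and $P^\perp=I-P$. Define $E=\sqrt{\beta'}(MM^\top-\beta'I)^{-1/2}$ on $\operatorname{range}(M)$, and $E=0$ on its complement.

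By (4.9), $\|E\|_2^2\le1/\varepsilon$. The SVD of $M$ shows that
$$\min_a\{|Ma+Py|^2-\beta'|a|^2\}=-|Ey|^2\qquad\text{for all }y. \tag{4.11}$$
Multiply (4.8) by $1-\varepsilon$ and insert the minimizer in (4.11) for $y=Wr_j$. This gives
$$(1-\varepsilon)|P^\perp Wr_j|^2-|EWr_j|^2\ge\beta'\qquad\text{for regular }j. \tag{4.12}$$

**Step 5. Combining the steps.** By symmetry, $\Omega^\top V$ has the same law as
$$X=\sum_{i\in H}r_iv_i^\top+\sum_{j\notin H}\xi_jr_jv_j^\top .$$
Condition on the rows in $H$ and on the unordered collection of rows in each class. This determines $W$, the validity of (4.9), and the matrices $P$ and $E$. The rows within each class are still in uniformly random order.

Proposition 4.3 therefore applies both to $u_j=P^\perp Wr_j$ and to $u_j=\sqrt\varepsilon\,EWr_j$. We use it with accuracy $\varepsilon/2$.

Let $x$ be a unit vector. Put $a=(\langle v_i,x\rangle)_{i\in H}$ and $y=\sum_{j\notin H}\xi_j\langle v_j,x\rangle Wr_j$. By (4.11) and the two applications of the proposition,
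$$|Xx|^2\ge|Ma+y|^2\ge\beta'|a|^2+|P^\perp y|^2-|Ey|^2\ge\beta'|a|^2+\sum_{j\notin H}d_j\langle v_j,x\rangle^2-\frac{C\theta}{\varepsilon^2},$$
where
$$d_j=(1-\tfrac\varepsilon2)|P^\perp Wr_j|^2-(1+\tfrac\varepsilon2)|EWr_j|^2 .$$
For regular $j$, (4.12) gives $d_j\ge\beta'$. For every $j$ we have $d_j\ge\beta'-3/\varepsilon$. Using (4.10) and $\sum_j\langle v_j,x\rangle^2=1$, we obtain for all unit $x$ at once
$$|Xx|^2\ge\beta'-3\lambda/\varepsilon-C\theta/\varepsilon^2\ge(1-3\varepsilon)\alpha ,$$
provided $c_0$ is small enough. The failure probability is at most $12\delta+4e^{-k}+2k^{-4}\le12\delta+k^{-3}$. ∎

### 4.5. Sharpness and consequences

*Proof of Proposition 3.4.* Put $d=k/8$ and $\eta=d/(100N)$, and write $\mathbb R^\ell=\mathbb R^d\oplus\mathbb R^{N^4}$. Let $u$ and $u'$ be uniform on the unit spheres of the two summands. Let $r$ equal $u$, $2\sqrt\alpha\,u$ or $2\sqrt\alpha\,u'$, with probabilities $\eta$, $\eta$ and $1-2\eta$. The statements below hold with probability tending to one, by the standard singular value bounds for Gaussian matrices.

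Among $N$ rows, at most $d/25$ lie in $\mathbb R^d$. In each summand the normalized rows have smallest singular value at least $1/2$. Hence $\sigma_{\min}^2(\Omega_{[N]})\ge\alpha$.

Let $V$ consist of $k/2$ coordinate vectors and $k/2$ normalized indicators of blocks of size $m$, all with disjoint supports. As $m\to\infty$, the last $k/2=4d$ columns of $\Omega^\top V$ converge in law to independent Gaussian vectors with covariance $\mathbb E\,rr^\top$. For large $m$, their upper $d\times4d$ block has smallest singular value at least $\sqrt\eta/2$, and their lower block has norm at most $3\sqrt\alpha$.

One of the first $k/2$ columns has the form $2\sqrt\alpha\,u$. Cancel it in $\mathbb R^d$ using the last columns, with a coefficient vector of norm at most $4\sqrt{\alpha/\eta}$. The remainder has norm at most $12\alpha/\sqrt\eta$. Thus $\sigma_{\min}^2(V^\top\Omega)\le144\alpha^2/\eta=C\alpha^2N/k$. ∎

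*Proof of Corollary 3.5.* The implication $1\Rightarrow2$ is Theorem 3.3 with $\varepsilon=1/2$.

For $2\Rightarrow3$, let $B=V_\perp\Sigma_\perp^\top\Sigma_\perp V_\perp^\top$. Then $\|\Sigma_\perp\widehat\Omega_2\|_F^2=\sum_{i,j}B_{ij}\langle r_i,r_j\rangle$ has mean $\operatorname{tr}B$ and variance at most $2\|B\|_F^2/\ell$. So it exceeds $2\|\Sigma_\perp\|_F^2$ with probability at most $2/\ell$. Now apply Theorem 3.1(a).

For $3\Rightarrow1$, let $k=\lfloor c\ell\rfloor$, $n\ge2k$ and $A=\operatorname{diag}(I_k,(n-k)^{-1/2}I_{n-k})$. Split $\Omega$ conformally into $\Omega_1$ and $\Omega_2$, and put $s=\sigma_{\min}(\Omega_1)$. With probability tending to one as $n\to\infty$, we have $\Omega_2^\top\Omega_2\succeq\frac{n-k}{2\ell}I$.

On this event there is a vector $x=(x_1,x_2)\in\ker\Omega^\top$ with $|x_1|=1$ and $|x_2|^2\le2\ell s^2/(n-k)$. Since $A^{-1}x\perp\operatorname{range}(A\Omega)$, the squared error is at least $1/(1+2\ell s^2)$. Statement 3 bounds it by $2/(ck)$ with probability at least $1-\delta_\ell$. This forces $s^2\ge c^2/5$ for large $\ell$. ∎

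*Verification for sparse rows.* Apply Proposition 4.3 with $k=N$, $\varepsilon=1/10$, a small absolute constant $\theta$, and the smallest admissible $p$. Index the terms by the nonzeros $(j,t)$ of $\Omega_{[N]}$, where $j$ is the row and $t$ the block. The classes are the blocks, $\mathcal C_0$ is empty, $v_{jt}=e_j/\sqrt\zeta$ and $s_{jt}=1/\zeta$.

Call a column *crowded* if it has more than $\theta\zeta$ nonzeros. Let $u_{jt}$ be the coordinate vector of the column containing $(j,t)$, or zero if that column is crowded. The assumptions hold conditionally on the column counts, and $X$ is $\Omega_{[N]}^\top$ with the crowded coordinates set to zero.

If $\ell\ge12N/\theta$, a given nonzero lies in a crowded column with probability at most $2^{-\theta\zeta/2}$, by Chernoff's bound. The blocks are independent, so a given row has $\zeta/4$ or more such nonzeros with probability at most $2^{\zeta-\theta\zeta^2/8}\le N^{-4}$. Thus $D\succeq\frac34I$ with high probability, and then $\Omega_{[N]}\Omega_{[N]}^\top\succeq X^\top X\succeq\frac12I$. ∎

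## 5. Conclusions

With $\mathcal O(k)$ samples, Gaussian accuracy of the randomized SVD is equivalent to a lower bound on $\mathcal O(k)$-dimensional subspaces, in a suitably normalized basis of the range of $\Omega$. For independent bounded symmetric rows, this lower bound can be checked on a single block of rows. Three questions remain open.

1. Can boundedness in Theorem 3.3 be weakened to $\mathbb E|r|^2\le1$, and symmetry to zero mean?
2. Can the factor $\varepsilon^{-4}$ in the block size be reduced to $\varepsilon^{-2}$?
3. For $Ck\le N\le k/\alpha$, is the order $\alpha^2N/k$ in Proposition 3.4 also a lower bound?
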